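# An Exponential Separation between Decomposed and 'All-Together' Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether anything is lost by splitting a multi-category problem into separately trained binary problems has long been debated. It is shown here that the loss in sample size can be exponential, whatever binary learners are used.

For every one-against-all rule and every sample size $N$ there is a three-class problem in $O(\log N)$ dimensions, with a linear Bayes classifier, on which the excess risk is $\Omega(1/\log^2N)$. An 'all-together' Support Vector machine attains $O(\log N/\sqrt N)$ on the same problem. The lower bound extends to all $\pm1$ output codes and to class trees. For one-against-all scores of finite precision it also survives joint tuning of hyperparameters. A logarithmic rate is shown to be attainable.

An exponential lower bound is also proved for pairwise methods that use no heuristic to settle circular results. By contrast, separately trained pairwise classifiers followed by a knock-out tournament attain a polynomial rate for any fixed number of classes.

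## 1. Introduction

A classifier for $M$ classes can be found by one optimisation involving every class, or assembled from binary classifiers which are trained separately. Hill and Doucet (2007) argued for the first course, on the grounds that the second needs a heuristic to reconcile its results. They proposed completing pairwise training with an 'all-together' refinement. The experimental evidence has not favoured this view. Hsu and Lin (2002) recommended pairwise methods, and Rifkin and Klautau (2004) maintained that one-against-all is as accurate as any alternative, provided the binary classifiers are good enough.

That proviso makes the question hard to settle, since any failure can be blamed on the binary learner. The main contribution of this work is a set of lower bounds which hold for *every* binary learner, with no restriction on its loss, kernel, hypothesis class or running time. To come within $\varepsilon$ of the best linear classifier, one-against-all needs $M^{\Omega(1/\sqrt\varepsilon)}$ examples. Joint training needs a number polynomial in $M$ and $1/\varepsilon$.

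The central idea is a short cycle of easy problems. Neighbouring problems present identical data to one of the binary learners, and each problem requires one score to exceed another. The requirements cannot all be met around a cycle, and the cycle has length only $O(\log N)$.

Section 2 defines the rules being compared and Section 3 relates them to earlier work. The cycle is constructed in Section 4 and gives the lower bounds of Section 5. Section 6 shows what separate training can achieve.

## 2. Setting up the Comparison

Subsection 2.1 fixes the benchmark, and Subsection 2.2 describes the decomposed rules. Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences.

### 2.1 Excess Risk

Let $\Theta$ be a set of $M\ge3$ classes. A *problem* is a distribution on $\mathbb R^D\times\Theta$, from which $N$ independent examples $(\mathbf x_i,\vartheta_i)$ are drawn. The risk $R(h)$ of a classifier is its probability of error. All ties between scores are settled by a fixed order on $\Theta$.

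A *linear machine* outputs the class with the largest of $M$ affine functions of $\mathbf x$. These are the classifiers given by the standard construction of Hill and Doucet (2007) with a linear kernel. Let $R^*$ be the infimum of their risks. The *excess risk* of a learning rule with output $h$ is

$$\mathcal E=\mathbb E\,R(h)-R^*. \tag{1}$$

The output need not itself be linear. A problem is called *linear* if some linear machine is a Bayes classifier for it.

### 2.2 Decomposed Rules

Following Allwein, Schapire, and Singer (2000), a *code* is a finite matrix with entries $\sigma_{\theta l}\in\{-1,0,1\}$ and one row for each class. Each column $l$ has its own learner, which receives the triples $(i,\mathbf x_i,\sigma_{\vartheta_i l})$ with $\sigma_{\vartheta_i l}\ne0$. All learners know $N$ and share a random seed. A learner is an arbitrary function of this information, and different columns may use different learners.

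**Definition 1 (Coded Rule)** *Learner $l$ returns a real function $g_l(\mathbf x,\sigma)$. The rule outputs the class $\theta$ with the largest score $\sum_l g_l(\mathbf x,\sigma_{\theta l})$.*

Three kinds of code will be considered.

- The *one-against-all* code has, for each class, a column which is $+1$ for that class and $-1$ for the others. The rule then maximises $g_\theta(\mathbf x)=g_\theta(\mathbf x,1)-g_\theta(\mathbf x,-1)$.
- A *full* code is any code without zero entries.
- A *tree* code has a column for each internal node of a binary tree with leaves $\Theta$. It separates the two subtrees below that node and is zero elsewhere.

Definition 1 covers Hamming and loss-based decoding, calibration of each output on its own binary data, greedy descent of a tree, and multiplication of probabilities along its branches.

**Definition 2 (Pairwise Rule)** *There is one column for each pair of classes, whose learner names a winner of that pair's match at every $\mathbf x$. Under* unanimous *decoding the output is the class which wins all its matches. If there is none, an error is counted. Under* knock-out *decoding the output is the winner of a fixed balanced elimination tournament.*

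Unanimous decoding measures what the pairwise classifiers achieve without a heuristic.

## 3. Discussion of Previous Approaches

The earlier comparisons known to me fix the binary loss or hypothesis class, or give each learner less information than Definition 1 does.

### 3.1 The One-Against-All Method

Lee, Lin, and Wahba (2004) observed that one-against-all with the hinge loss can miss the Bayes classifier when no class has a majority. Suitable smooth losses repair this (Zhang, 2004), so Fisher consistency does not separate the two approaches. Daniely, Sabato, and Shalev-Shwartz (2012) compared the approximation and estimation errors of the standard decompositions when the binary classifiers are halfspaces. Their results leave open whether better binary learners can close the gaps.

The closest restriction on information is that of Goldberg (2006), in which each learner sees the examples of one class only. Long, Servedio, and Simon (2007) separated a model of that kind from discriminative learning. A one-against-all learner sees every input and is itself discriminative, so their separation does not apply to it.

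### 3.2 The Pairwise Coupling Method

Circular pairwise results are usually settled by voting (Kreßel, 1999) or by elimination (Platt, Cristianini, & Shawe-Taylor, 2000). Theorem 3 shows that accurate pairwise learners cannot avoid such results. It is in the spirit of the theorem of Arrow (1951), with separate training playing the part of independence of irrelevant alternatives.

### 3.3 Class Codes

Error-correcting class codes were proposed by Dietterich and Bakiri (1995). Beygelzimer, Langford, and Ravikumar (2009) proved that trees of optimal binary classifiers can be inconsistent, and reviewed consistent reductions based on probability estimates. Those reductions have small excess risk when the probabilities can be estimated well. Theorem 1 shows that a simple Bayes classifier is no substitute for that condition. The filter tree of the same authors is not a decomposed rule in the present sense, because later learners are trained on the outputs of earlier ones.

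### 3.4 'All-Together' Methods

The following standard estimate is recorded for comparison. Its hypothesis holds for every linear problem constructed below. The machine is that of Lee et al. (2004), with shifted and rescaled outputs and a norm constraint.

**Proposition 1** *Let the inputs lie in a known set $\mathcal X\subseteq\{0,1\}^D$. Suppose the class indicators of a Bayes classifier are linear on $\mathcal X$, with weights in $\{0,1\}$. Minimise*

$$\sum_{i=1}^N\sum_{\theta\ne\vartheta_i}\max(f_\theta(\mathbf x_i),0)$$

*over $f_\theta=\langle\mathbf w_\theta,\cdot\rangle$, subject to $\|\mathbf w_\theta\|^2\le D$ and $\sum_\theta f_\theta=1$ on $\mathcal X$. Then $h=\arg\max_\theta f_\theta$ has $\mathcal E\le2M^2D/\sqrt N$.*

**Proof of Proposition 1**
Let $p_\theta$ be the class probabilities at an input, and $p^*$ their maximum. Since $\sum_\theta f_\theta=1$ and $f_h\ge1/M$, the conditional loss satisfies

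$$\sum_\theta(1-p_\theta)\max(f_\theta,0)\ge1-p^*+\frac{p^*-p_h}{M}.$$

The Bayes indicators are feasible and attain $1-p^*$. Hence $\mathcal E$ is at most $M$ times the expected excess loss. Each $f_\theta$ ranges within a class of Rademacher complexity at most $D/\sqrt N$. Symmetrisation and contraction (Shalev-Shwartz & Ben-David, 2014, Ch. 26) bound the expected excess loss by $2MD/\sqrt N$. ∎

## 4. A Cycle of Problems

All the lower bounds use one family of problems. It is defined in Subsection 4.1 and joined into a cycle in Subsection 4.2.

### 4.1 Basic Definitions

For an integer $K$ with $2\le K\le M-1$, put

$$d=\lceil2\log_K(N+1)\rceil,\qquad m=2d+2\le4\log_K(N+1)+4. \tag{2}$$

Only $K+1$ classes are used, named $A,B_1,\dots,B_{K-1},C$. Any others have probability zero.

Let $Q=\{1,\dots,K\}^d$, and write the attributes of $\mathbf x\in Q$ as $x^1,\dots,x^d$. Embed $Q$ in $\{0,1\}^{Kd}$ by giving each value of each attribute an indicator coordinate. A further $M$ coordinates provide a unit vector $\mathbf e_\theta$ for each class, called its *spare point*. If a classifier on these points depends on only one attribute within $Q$, then its class indicators are linear with weights in $\{0,1\}$.

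A *contest* consists of non-negative functions $\phi,\psi_1,\dots,\psi_{K-1}$ on $Q$ and disjoint *cells* $Q_1,\dots,Q_{K-1}$, with $\psi_j=0$ outside $Q_j$. The union of the cells is the *active set*. The function $\phi$ will govern class $A$, and $\psi_j$ class $B_j$.

Fix numbers $v>a>0$, and put

$$\gamma=a/m,\qquad u=v+(2d+1)\gamma.$$

**Definition 3 (Types of Contest)** *Let $0\le t<d$ and $\kappa\in\{1,\dots,K\}$. Let $Q_j$ be the set on which $x^{t+1}$ equals the $j$th smallest value other than $\kappa$.*

- *Type $2t$ has $\phi=v+2t\gamma+a\eta$, and $\psi_j=\phi+\gamma$ on $Q_j$. Here $\eta$ is a $\pm1$-valued function of the first $t$ attributes.*
- *Type $2t+1$ has $\phi=v+(2t+2)\gamma+a\eta$, and $\psi_j=\phi-\gamma$ on $Q_j$. Here $\eta$ is a $\pm1$-valued function of the first $t+1$ attributes.*

*The last two types have $Q_1=Q$ and $\psi_1\equiv u$.*

- *Type $2d$ has $\phi\equiv u-\gamma=v+2d\gamma$.*
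- *Type $2d+1$ has $\phi\equiv u+\gamma=v+a$.*

*On $Q_j$ the* favoured *class is $B_j$ for even types and $A$ for odd types.*

Every non-zero value of these functions lies in $[v-a,v+2a]$. The active set contains at least half of $Q$.

A *sampling scheme* turns a contest into a problem. It forms a labelled example from an independent pair $(\mathbf x,U)$, with $\mathbf x$ uniform on $Q$ and $U$ uniform on $[0,1]$. The *weight* of $\theta$ at $\mathbf x$ is the probability, given $\mathbf x$, that the example is $(\mathbf x,\theta)$. In every scheme used below, the law of the example given $\mathbf x$ depends on $\phi$ only through $\phi(\mathbf x)$, and is affine in that number.

**Definition 4 (Trial)** Trial $s$ *draws a contest of type $s$, choosing $\kappa$ and $\eta$ uniformly where they occur. It then independently draws $N$ examples from the resulting problem and a test point $\mathbf z$ uniformly from the active set.*

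Suppose the problems of type $s$ are linear, and that on the active set the weight of the favoured class exceeds every other weight by at least $\gamma$. Any rule with $\mathcal E\le\varepsilon$ on these problems then satisfies

$$P(\text{the output at }\mathbf z\text{ in trial }s\text{ is not the favoured class})\le\frac{2\varepsilon}{\gamma}. \tag{3}$$

### 4.2 Joining the Trials

The next lemma passes from a constant function to a random one, one attribute at a time, in the manner of a hybrid argument (Goldwasser & Micali, 1984). The cycle closes because $N$ examples are too few to distinguish the random function from its mean.

**Lemma 1** *One can define together a point $\mathbf z$, pairs $(\mathbf x_i,U_i)$ for $i\le N$, contests numbered $0,\dots,m-1$, and an event $G$ with $P(G)\ge1/4$, so that the following hold. Let $S_s$ be the sample formed from the pairs using contest $s$.*

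1. *On $G$, contests $2t+1$ and $2t+2$ (modulo $m$) have the same $\phi$.*
2. *Contests $2t$ and $2t+1$ have the same cells. The point $\mathbf z$ lies in one of them, $Q_j$, and the two contests have the same $\psi_j$.*
3. *For any event $E$ concerning the test point, cells and sample, the probability that $G$ holds and that $E$ holds for contest $s$ is at most the probability of $E$ in trial $s$.*

**Proof of Lemma 1**
Draw $\mathbf z\in Q$, the pairs $(\mathbf x_i,U_i)$, and a function $\xi:Q\to\{-1,1\}$, all uniformly and independently. Let $G$ be the event that $\xi(\mathbf z)=1$ and that $\mathbf z,\mathbf x_1,\dots,\mathbf x_N$ are distinct. A repetition has probability at most $N(N+1)/(2K^d)\le1/2$, and $\xi(\mathbf z)$ is independent of the points. Thus $P(G)\ge1/4$.

For $0\le t\le d$, define

$$\xi_t(\mathbf x)=\xi(x^1,\dots,x^t,z^{t+1},\dots,z^d). \tag{4}$$

For $t<d$, draw $\kappa_t$ uniformly from the values other than $z^{t+1}$. Contest $2t$ is the contest of type $2t$ with parameters $(\kappa_t,\xi_t)$. Contest $2t+1$ is that of type $2t+1$ with parameters $(\kappa_t,\xi_{t+1})$. Contest $2d+1$ is the unique contest of its type. Contest $2d$ is as in type $2d$, except that

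$$\phi=v+2d\gamma+a\xi. \tag{5}$$

The first claim follows from the definitions, since $\xi_d=\xi$, and $\xi_0\equiv1$ on $G$. For the second, $\xi_t$ and $\xi_{t+1}$ agree on the cell $\{x^{t+1}=z^{t+1}\}$. On this cell both contests therefore have $\psi_j=v+(2t+1)\gamma+a\xi_t$. The last two contests both have $\psi_1\equiv u$.

For the third claim, condition on $\mathbf z$ and the $\kappa_t$. Each $\xi_t$ is then a uniformly random function of $t$ attributes. Moreover $\kappa_t$ is uniform, and given $\kappa_t$ the point $\mathbf z$ is uniform on the active set. Hence for $s\ne2d$ the test point, cells and sample have exactly the law of trial $s$.

For $s=2d$, condition on distinct points $\mathbf z,\mathbf x_1,\dots,\mathbf x_N$ and on $\xi(\mathbf z)=1$. The signs $\xi(\mathbf x_i)$ remain independent and uniform. As the scheme is affine in $\phi$, averaging over these signs replaces (5) by the constant $v+2d\gamma$. The sample thus has the same conditional law as in trial $2d$ given the same points, and the claim follows. ∎

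## 5. Presentation of Lower Bounds

Coded rules are treated in Subsection 5.1, joint tuning in Subsection 5.2 and pairwise rules in Subsection 5.3. In each statement $d$ and $m$ are given by equation (2).

### 5.1 One-Against-All and Class Codes

**Theorem 1** *Consider any coded rule with a full code or a tree code, and put $K=2$. For the one-against-all code one may instead put $K=M-1$. If $D\ge Kd+M$, there is a linear problem on which*

$$\mathcal E\ge\frac1{160\,m^2}. \tag{6}$$

**Proof of Theorem 1**
Take $v=2/5$ and $a=1/20$, so that all non-zero values of $\phi$ and $\psi_j$ lie in $[7/20,1/2]$.

For one-against-all and full codes, the sampling scheme gives $\mathbf x$ the class

$$A\ \text{ if }U<\phi(\mathbf x),\qquad B_j\ \text{ if }U>1-\psi_j(\mathbf x),\qquad C\ \text{ otherwise.} \tag{7}$$

On the active set $C$ has weight at most $3/10$, so the favoured class leads every other by at least $\gamma$. Off the active set $C$ is a Bayes class.

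For a tree code, choose $A$ and $C$ to be sibling leaves. Use (7), except that the example is $(\mathbf e_{B_1},B_1)$ when $1/2<U\le1-\psi_1(\mathbf x)$. Now $C$ has weight at most $3/20$ throughout $Q$. The favoured class again leads by at least $\gamma$, and $A$ is a Bayes class on the rest of $Q$.

In both cases a Bayes classifier depends on only one attribute within $Q$. Every problem is therefore linear, and (3) applies.

Fix the seed, the pairs $(\mathbf x_i,U_i)$ and a point $\mathbf z\in Q_j$. We claim that

$$\text{score of }A-\text{score of }B_j=\alpha(\phi)-\beta(j,\psi_j) \tag{8}$$

at $\mathbf z$, for some functions $\alpha$ and $\beta$.

- For one-against-all, the data of the learner for $A$ are determined by $\phi$. Those of the learner for $B_j$ are determined by $\psi_j$.
- For a full code, columns which agree on $A$ and $B_1$ cancel from the difference. In any other column, $C$ agrees either with $B_1$ or with $A$. The data are determined by $\phi$ in the first case and by $\psi_1$ in the second.
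- For a tree code, the learner at the parent of $A$ and $C$ sees the examples with $U_i\le1/2$, with labels determined by $\phi$. Every other column agrees on $A$ and $C$, so its data are determined by $\psi_1$.

Now run the rule, with one seed, on each sample $S_s$ of Lemma 1. On $G$, the first two claims of that lemma give numbers $\alpha_0,\beta_0,\dots,\alpha_d,\beta_d$ such that contest $2t$ compares $\alpha_t$ with $\beta_t$, and contest $2t+1$ compares $\alpha_{t+1}$ with $\beta_t$. Here $\alpha_{d+1}=\alpha_0$. If the output at $\mathbf z$ were the favoured class in every contest, then

$$\alpha_0\prec\beta_0\prec\alpha_1\prec\beta_1\prec\dots\prec\alpha_d\prec\beta_d\prec\alpha_0, \tag{9}$$

where $\prec$ is numerical order with ties settled by the order on classes. This is impossible. By the third claim of Lemma 1,

$$\sum_{s=0}^{m-1}P(\text{the comparison (8) goes against the favoured class in trial }s)\ge\frac14. \tag{10}$$

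Let $\varepsilon$ be the largest excess risk on the finitely many problems that occur in the trials. Equations (3) and (10) give $2m\varepsilon/\gamma\ge1/4$. Substituting $\gamma=1/(20m)$ yields (6). ∎

By (2), guaranteeing excess risk $\varepsilon$ requires

$$N+1\ge K^{\,1/(51\sqrt\varepsilon)-1}, \tag{11}$$

already in dimension $O(M/\sqrt\varepsilon)$. The machine of Proposition 1 needs a sample size only polynomial in $M$ and $1/\varepsilon$ on the same problems.

### 5.2 Jointly Tuned Hyperparameters

In practice the binary learners often share hyperparameters chosen to minimise the multi-category error. This is a small 'all-together' step, which Theorem 1 does not cover. It is handled by playing many trials at once.

The tool is the following weak form of the concentration theorem for parallel repetition (Rao, 2011). Suppose two players who cannot communicate face a finite game with $b$-bit answers, which they can win with probability at most $1-2\delta$, where $0<\delta\le1/4$. If $r$ independent copies are played simultaneously, then under any strategy

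$$P(\text{fewer than }\delta r\text{ copies are lost})\le2\exp(-c\,\delta^4r/b). \tag{12}$$

**Theorem 2** *Put $K=2$. Consider $L$ one-against-all rules whose scores $g_\theta$ lie in a fixed set of $2^b$ numbers, $b\ge1$. Let one of them be selected, in any way, using the fully labelled sample. If $D\ge c\,b\,m^5\log(4L)$ for a sufficiently large constant $c$, there is a linear problem on which the selected classifier has*

$$\mathcal E\ge\frac1{640\,m^2}.$$

**Proof of Theorem 2**
Define a game by choosing $s$ uniformly and drawing trial $s$ under scheme (7), with $v$ and $a$ as before.

- The first player receives $\lceil s/2\rceil$ modulo $d+1$, the test point, the $N$ inputs, and which of them have class $A$.
- The second receives $\lfloor s/2\rfloor$, the test point, the $N$ inputs, and which of them have class $B_1$.

Each answers with a score for the corresponding class. They win if the comparison of these scores goes to the favoured class, which is determined by the two indices. In the cycle of Lemma 1, on $G$, neighbouring contests put the same question to one of the players. The argument giving (10) therefore applies to any strategy, and the game has value at most $1-2\delta$ with $\delta=1/(8m)$.

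Take $r$ independent trials, each of a uniformly random type, and place their copies of $Q$ in disjoint blocks of coordinates. The equal mixture of the $r$ problems is a linear problem in dimension $2dr$. To sample from it, choose a uniform block for each $i$ and take the $i$th example of that block's trial.

Each of the $L$ rules now gives a strategy for the repeated game. The players share the seed and the block choices. They run the learners for $A$ and $B_1$ respectively, and report their scores at the $r$ test points. By (12), some $r=O(b\,m^4\log(4L))$ ensures that, with probability at least $1/2$, all $L$ strategies lose at least $\delta r$ copies.

The selected rule thus misses the favoured class on an expected fraction at least $\delta/2$ of the test points. Given the contests, the sample and the selection, these points are uniform on their active sets. The excess risk, averaged over the contests, is therefore at least $(\gamma/2)(\delta/2)=1/(640m^2)$. ∎

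In particular, if $b$ and $\log L$ are polynomial in $\log N$, then so is the dimension, and Proposition 1 still gives the rate $N^{-1/2}$ up to logarithmic factors.

### 5.3 Pairwise Coupling

A pairwise learner compares $A$ with $B_j$ directly, so (8) fails for it. The cycle now appears in the results of the matches.

**Theorem 3** *Put $K=M-1$, let $D\ge Kd+M$, and consider any pairwise rule with unanimous decoding.*

1. *Suppose $\mathcal E\le1/(192m^2)$ on every linear problem. Then on some problem the matches among three classes at a random test input are circular with probability at least $1/(48m)$.*
2. *In every case there is a problem on which $\mathcal E\ge1/(1600\,m^3)$.*

**Proof of Theorem 3**
Let $a\le1/12$ and $v=1/3-2a$. The sampling scheme has a parameter $\lambda\in\{0,u\}$. According to whether $U$ lies in the first, second or last third of $[0,1]$, the class is $A$, $C$ or $B_j$. Here $Q_j$ is the cell containing $\mathbf x$, and $j=1$ off the active set. The input is $\mathbf x$ if the distance of $U$ from the left end of its third is less than $\phi(\mathbf x)$, $\lambda$ or $\psi_j(\mathbf x)$ respectively. Otherwise the input is the spare point of the class.

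Thus $A$, $C$ and $B_j$ have weights $\phi$, $\lambda$ and $\psi_j$, all at most $1/3$. Given the pairs $(\mathbf x_i,U_i)$, the examples of $A$ are determined by $\phi$ and those of $C$ by $\lambda$. Those of $B_j$ are determined by $\psi_j$ and the cells.

For types $2d$ and $2d+1$, take $\lambda=u$ and replace $\psi_1$ by zero, so that $C$ takes over the role of $B_1$. For every other type consider both values of $\lambda$. The problems with $\lambda=0$, and those of the last two types, are linear. Let $\varepsilon$ be the largest excess risk among them. By (3), in each of their trials the favoured class loses to its rival at $\mathbf z$ with probability at most $2\varepsilon/\gamma$.

For a problem of type $s<2d$ with $\lambda=u$, consider the probability that a uniform point of $Q$ lies in some cell $Q_j$ and has circular matches among $A$, $B_j$ and $C$. Let $q$ be its largest value over these problems. In each of the corresponding trials, the matches at $\mathbf z$ are circular with probability at most $2q$.

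Apply Lemma 1, with one seed. Suppose that $G$ holds, that the favoured class wins in all $m$ linear cases, and that none of the $2d$ triples is circular. By contest $2d+1$, class $A$ with the function $\phi$ of contest $0$ beats $C$ at $\mathbf z$. In contest $0$, $B_j$ beats $A$, and this match does not depend on $\lambda$. As the triple is not circular, $B_j$ beats $C$. That match is unchanged in contest $1$, where $A$ beats $B_j$, so $A$ again beats $C$.

Continuing in this way, $A$ beats $C$ in contest $2d$, where $C$ is favoured. This is a contradiction, so the third claim of Lemma 1 gives

$$\frac14\le\frac{2m\varepsilon}{\gamma}+2mq. \tag{13}$$

For the first statement take $a=1/12$. The first term in (13) is $24m^2\varepsilon\le1/8$, so $q\ge1/(16m)$. At an active point the three weights sum to at least $1/12+1/12+1/6=1/3$. A random test input therefore has circular matches with probability at least $1/(48m)$.

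For the second take $a=1/(96m)$, and enlarge $\varepsilon$ to the largest excess risk over all the problems considered. Take the problem which attains $q$. There is a linear machine which outputs $C$ on $Q$ and is correct on all spare points. It collects weight $u\ge1/3-2a$ throughout $Q$. The pairwise rule collects no weight where the three matches are circular, and at most $1/3$ elsewhere. Hence $\varepsilon\ge q/3-2a$, and (13) becomes

$$\frac14\le192m^3\varepsilon+6m\varepsilon+\frac18.$$

It follows that $\varepsilon\ge1/(1600m^3)$. ∎

## 6. What Separate Training Can Achieve

Two upper bounds are given here. Both hold for every problem, linear or not, and neither makes a claim about running time.

### 6.1 Basic Definitions

A *network* of size $k$ is a sequence of $k$ gates. Each gate is the indicator that an affine function of $\mathbf x$ and the earlier gates is non-negative. A classifier has size $k$ if its $M$ class indicators are among the gates of such a network. Selecting the largest of $M$ affine functions takes at most $M^2$ gates, so a linear machine has size $M^2$.

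Let $\hat R$ and $\hat{\mathbb E}$ denote risk and expectation on the sample. By Sauer's lemma, applied to one gate at a time, classifiers of size $k\ge M$ label $N\ge2$ points in at most $k^M(N+1)^{k(D+k)}$ ways (Baum & Haussler, 1989). Symmetrisation and Massart's lemma then give

$$\mathbb E\sup_{h\text{ of size }k}\big(R(h)-\hat R(h)\big)\le c\,k\sqrt{\frac{D\log N}{N}}. \tag{14}$$

In particular, jointly minimising $\hat R$ over linear machines gives $\mathcal E\le cM^2\sqrt{D\log N/N}$ on every problem.

### 6.2 One-Against-All

The squared error can fall substantially at only a few model sizes. Błasiok, Gopalan, Hu, Kalai, and Nakkiran (2024) used this observation for multicalibration. Here it allows the learners to agree on a size without communicating.

**Theorem 4** *For every integer $T\ge1$ there is a one-against-all rule with*

$$\mathcal E\le\sqrt{\frac2T}+c\,M^{T+1}\sqrt{\frac{D\log N}{N}}. \tag{15}$$

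**Proof of Theorem 4**
Put $k_0=0$ and $k_{t+1}=Mk_t+2M^2$, so that $k_T\le3M^{T+1}$. Let $y_\theta$ indicate that an example has class $\theta$. Let $J_\theta(t)$ be the least value of $\hat{\mathbb E}(y_\theta-g)^2$ over affine functions $g$ of the gates of a network of size $k_t$. The minimum is attained, since the gates have finitely many patterns on the sample.

The seed chooses $t$ uniformly from $\{0,\dots,T-1\}$. Learner $\theta$ returns a score $g_\theta$ attaining $J_\theta(t)$. Let $h$ be the resulting classifier, let $h^*$ be any fixed linear machine, and put

$$\zeta_\theta=\mathbb I(h^*=\theta)-\mathbb I(h=\theta).$$

A single network of size $k_{t+1}$ computes every $g_\theta$ and both classifiers. Every $g_\theta+\tau\zeta_\theta$, with $\tau\in\mathbb R$, is therefore a candidate at level $t+1$. Optimising over $\tau$ gives

$$\big(\hat{\mathbb E}[(y_\theta-g_\theta)\zeta_\theta]\big)^2\le\big(J_\theta(t)-J_\theta(t+1)\big)\,\hat{\mathbb E}\zeta_\theta^2.$$

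Since $h$ maximises the score, $\sum_\theta g_\theta\zeta_\theta\le0$. Also $\sum_\theta\zeta_\theta^2\le2$. By the Cauchy-Schwarz inequality,

$$\hat R(h)-\hat R(h^*)=\sum_\theta\hat{\mathbb E}[y_\theta\zeta_\theta]\le\Big(2\sum_\theta\big(J_\theta(t)-J_\theta(t+1)\big)\Big)^{1/2}.$$

The differences telescope in $t$, and $\sum_\theta J_\theta(0)\le1$. The average of the right-hand side over $t$ is thus at most $\sqrt{2/T}$. As $h$ has size at most $k_T$, equation (14) gives (15). ∎

### 6.3 Pairwise Coupling with a Knock-Out

A learner in a late round does not know which inputs will reach its match. It can, however, protect itself on every set that the earlier rounds could produce. The updates used for this are those of Tosh and Hsu (2022) and Globus-Harris, Kearns, and Roth (2022).

**Theorem 5** *For every $0<\varepsilon\le1$ there is a pairwise rule with knock-out decoding for which*

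$$\mathcal E\le\varepsilon+c\,M^2\Big(\frac{2M^5}{\varepsilon}\Big)^{\lceil\log_2M\rceil}\sqrt{\frac{D\log N}{N}}. \tag{16}$$

**Proof of Theorem 5**
Put $\delta=\varepsilon/M^3$ and $k_t=M^2(2M^2/\delta)^t$. Each pair of classes can meet at exactly one node of the tournament. Let that node have height $t\ge1$.

The pair's learner starts from a constant classifier. It looks for a set computed by a network of size at most $k_{t-1}+1$, on which overwriting the current output by one of the two classes gains more than $\delta N$ correct examples. It makes such changes until none is available. Examples of other classes are wrong under either output, so the learner needs only its own data.

There are at most $1/\delta$ changes. The result is a decision list, which one further gate computes from the chosen sets.

Fix a linear machine $h^*$. By induction, $h^*$ and the winners at all nodes of height at most $t$ are computed by at most $k_t$ gates. Indeed, each match needs two more gates to indicate that it is played and who wins, and $M$ gates then indicate the winners at that height. The total is at most

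$$k_{t-1}+\frac{M^2}{2}\Big(\frac{k_{t-1}+1}{\delta}+3\Big)+M\le k_t.$$

Now fix $\theta$ and put $Z=\{h^*=\theta\}$. Follow the path from the leaf $\theta$ to the root. At a node of height $t$, divide $Z$ according to the pair of classes that meets there. Each part is computed by at most $k_{t-1}+1$ gates. By the stopping condition, replacing the winner arriving along the path by the winner of the match loses at most $\delta N$ correct examples on that part.

At most $M^2/2$ pairs occur along the path. The final classifier $h$ therefore has at most $M^2\delta N/2$ fewer correct examples on $Z$ than $h^*$ has. Summing over $\theta$ gives $\hat R(h)\le\hat R(h^*)+\varepsilon/2$. The tournament has height $\lceil\log_2M\rceil$, so (14) gives (16). ∎

### 6.4 Summary of Bounds

Table 1 collects the sample sizes for a guarantee of excess risk $\varepsilon$, for small $\varepsilon$.

| Method | Necessary | Sufficient |
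|---|---|---|
| 'All-together' | | $O(DM^4/\varepsilon^2)$ |
| One-against-all | $M^{\Omega(\varepsilon^{-1/2})}$ | $D\,M^{O(\varepsilon^{-2})}$ |
| Any full or tree code | $2^{\Omega(\varepsilon^{-1/2})}$ | |
| Pairwise, unanimous | $M^{\Omega(\varepsilon^{-1/3})}$ | |
| Pairwise, knock-out | | $D\,(M/\varepsilon)^{O(\log M)}$ |

Table 1: Sample sizes with the best possible learners. *Logarithmic factors are omitted from the last column. The lower bounds hold already in dimension $O(M/\sqrt\varepsilon)$.*

## 7. Conclusion

No choice of binary learner makes one-against-all, a full output code or a class tree as sample-efficient as 'all-together' training. The gap is exponential with only three classes and a linear Bayes classifier. Pairwise training escapes it for a fixed number of classes, but only by producing circular results on an appreciable share of inputs and then resolving them. The combining heuristic which Hill and Doucet (2007) sought to remove is therefore indispensable unless some training is done jointly.

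These are worst-case statements with small constants, and they are compatible with the good performance of decomposed methods on benchmark data. Two questions remain open. The power of $1/\varepsilon$ in the exponent for one-against-all is only known to lie between $1/2$ and $2$. It is also unknown whether pairwise learners followed by voting or elimination can attain a sample size polynomial in $M$ and $1/\varepsilon$ together.

## References

Allwein, E. L., Schapire, R. E., & Singer, Y. (2000). Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, *1*, 113–141.

Arrow, K. J. (1951). *Social Choice and Individual Values*. Wiley.

Baum, E. B., & Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*, *1*, 151–160.

Beygelzimer, A., Langford, J., & Ravikumar, P. (2009). Error-correcting tournaments. In *Algorithmic Learning Theory*. arXiv:0902.3176.

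Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., & Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. In *Innovations in Theoretical Computer Science*.

Daniely, A., Sabato, S., & Shalev-Shwartz, S. (2012). Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems*, Vol. 25.

Dietterich, T., & Bakiri, G. (1995). Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, *2*, 263–286.

Globus-Harris, I., Kearns, M., & Roth, A. (2022). An algorithmic framework for bias bounties. In *ACM Conference on Fairness, Accountability, and Transparency*.

Goldberg, P. W. (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research*, *7*, 283–306.

Goldwasser, S., & Micali, S. (1984). Probabilistic encryption. *Journal of Computer and System Sciences*, *28*, 270–299.

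Hill, S. I., & Doucet, A. (2007). A framework for kernel-based multi-category classification. *Journal of Artificial Intelligence Research*, *30*, 525–564.

Hsu, C.-W., & Lin, C.-J. (2002). A comparison of methods for multi-class support vector machines. *IEEE Transactions on Neural Networks*, *13*, 415–425.

Kreßel, U. H.-G. (1999). Pairwise classification and support vector machines. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press.

Lee, Y., Lin, Y., & Wahba, G. (2004). Multicategory support vector machines: Theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, *99*, 67–81.

Long, P. M., Servedio, R. A., & Simon, H. U. (2007). Discriminative learning can succeed where generative learning fails. *Information Processing Letters*, *103*(4), 131–135.

Platt, J. C., Cristianini, N., & Shawe-Taylor, J. (2000). Large margin DAGs for multiclass classification. In *Advances in Neural Information Processing Systems*, Vol. 12.

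Rao, A. (2011). Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, *40*(6), 1871–1891.

Rifkin, R., & Klautau, A. (2004). In defense of one-vs-all classification. *Journal of Machine Learning Research*, *5*, 101–141.

Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Tosh, C., & Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *International Conference on Machine Learning*.

Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, *5*, 1225–1251.
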